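# Under Hardness Assumptions, the Low-Rank Kernel Trick Survives Computational but Not Statistical Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learners that know a kernel only through a circuit computing it exactly, and that must publish a predictor. For bounded kernels of rank $h$, convex Lipschitz losses, $\varepsilon\le1$ and $\delta\le n^{-2}$, we give a polynomial-time sketching algorithm whose excess risk over the unit ball is

$$\mathcal O\Big(\frac1{\sqrt n}+\frac{h\log(1/\delta)\log n}{n\varepsilon}\Big).$$

It is computationally differentially private if indistinguishability obfuscation exists. Under the SXDH assumption, this rate is optimal up to the factor $\log n$ among efficient computationally private learners. The lower bound is for the absolute loss, inverse-polynomial $\delta$, and ranks from six to a small power of the circuit size.

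Statistical privacy behaves differently. Under SXDH and $\mathsf{coNP}\not\subseteq\mathsf{NP}/\mathsf{poly}$, no efficient statistically private learner with at most logarithmic $\varepsilon$ can guarantee to beat the zero predictor by noticeably more than $n\delta$, even on kernels of rank one. Under these three assumptions, a standard learning task therefore separates the two notions of privacy.

Section 1 gives the setting and the algorithm. Sections 2 and 3 state the results on utility and privacy, and Section 4 discusses their limits. Proofs are in Section 5 and the appendix.

## 1 Methodology and Related Work

### 1.1 Notations

We write $[n]=\{1,\dots,n\}$, and $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Asymptotics refer to a size parameter $s$. The sample size $n\ge2$ and the rank $h$ are polynomially bounded functions of $s$, and $\varepsilon,\delta$ are rationals of polynomial length.

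*Efficient* means polynomial time, and *negligible* means $s^{-\omega(1)}$. Two distributions are *indistinguishable* if polynomial-size circuits tell them apart with only negligible advantage. Since circuits are non-uniform, such bounds hold uniformly over the kernels, datasets and formulas that index the distributions.

### 1.2 Risk Minimization from Kernel Evaluations

Let $\mathcal K(s,h)$ be the set of circuits of size at most $s$ that compute a rational-valued positive semidefinite kernel $k$ on $\mathcal X=\{0,1\}^d$, with $d\le s$, rank at most $h$, and $k(x,x)\le1$. Thus $k(x,x')=\phi(x)^\top\phi(x')$ for some map $\phi$ into the unit ball of $\mathbb R^h$. The map $\phi$ is not given and may be hard to compute.

A *learner* receives the parameters, the circuit $k$, and a dataset $\mathcal D=((x_i,y_i))_{i\le n}$ with rational labels in $[-1,1]$. It publishes a circuit $\hat f:\mathcal X\to\mathbb Q$. For data drawn i.i.d. from $\mathrm P$, put

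$$\mathcal R(f)=\mathbb E_{\mathrm P}\,\ell(f(x),y),\qquad \ell^*=\min_{\|w\|_2\le1}\mathcal R(w^\top\phi).$$

Without privacy, ignorance of $\phi$ costs nothing, because one can publish $\sum_i\beta_ik(x_i,\cdot)$. That expression contains the training points. We ask whether it has an efficient private substitute.

### 1.3 Randomized Sketching

Write $\phi_i=\phi(x_i)$ for $i\le n_1=\lfloor n/2\rfloor$. Draw independent subsamples $A_1,\dots,A_T\subseteq[n_1]$, each containing every index independently with probability $p$. For a subspace $W$, let

$$N_t(W)=\mathrm{span}\{\phi_i: i\in A_t,\ \phi_i\in W\}.$$

Call $W$ *supported* if $N_t(W)=W$ for all $t$. Sums of supported subspaces are supported, so there is a largest one. We denote it by $V$.

To find $V$, start from the span of all the $\phi_i$, and replace $W$ by some $N_t(W)\ne W$ for as long as possible. Every iterate contains $V$, and there are at most $h$ replacements. Each span test compares ranks of submatrices of the kernel matrix $K$, so the computation is exact and efficient.

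**Algorithm 1: Private Kernel Learning by Repeated Sketching**

**Data:** Kernel circuit $k$; training data $\mathcal D$.

**Parameters:** $T=\lceil\log_2(1/\delta)\rceil$; the largest power $p$ of $1/2$ with $p\le\varepsilon/(4T)$; $\eta=1/(nh)$.

1. Compute $V$ and an index set $I$ such that $(\phi_i)_{i\in I}$ is a basis of $V$.
2. Factor $K_{II}=L\Lambda L^\top$ with $L$ unit triangular and $\Lambda$ diagonal. Orthonormalize a square Gaussian matrix to obtain a Haar matrix $O$. Set $S=L^{-\top}\Lambda^{-1/2}O$.
3. Draw $u$ uniformly from $[0,1)$. With $k_I(x)=(k(x_i,x))_{i\in I}$, build a circuit for
$$F(x)=\eta\,\big\lfloor S^\top k_I(x)/\eta+u\mathbf 1\big\rfloor ,$$
padded with zeros to $h$ coordinates.
4. Pad the circuit to a size that does not depend on the data, and obfuscate it. Call the result $\tilde F$.
5. On the remaining $n-n_1$ examples, run the private convex optimizer of [Bas+19] for the loss $\ell(w^\top\tilde F(x),y)$ over $\|w\|_2\le1$. Call its output $\hat w$.

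**Result:** The circuit $\hat f(x)=\hat w^\top\tilde F(x)$.

Steps 2 and 3 are carried out in finite precision, as specified in the proof of Lemma 5.

### 1.4 Related Work

Our starting point is [Ma24], which asks whether a Gaussian sketch of the kernel matrix makes risk minimization private, and reports the attempt as unsuccessful. We keep two of its ideas: all randomness should live in the span of the data, and one should compare the laws of a random subspace.

The disclosure of training points by kernel expansions was pointed out in [CMS11]. That work and [BMS22] avoid it for kernels with known random features. [JT13] describes the general problem as apparently intractable and studies relaxed models. [HRW13; LPA25] use Gaussian process sample paths, of which a kernel circuit supplies no short description. Without privacy, [BBV06] shows that black-box access to a kernel does not yield data-independent features. Private recovery of a span is studied in [SS21; Kap+25]. The efficient algorithm of [Kap+25] leaves out a number of points quadratic in the dimension, whereas our bound is linear.

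Computational privacy was defined in [Mir+09], and [GKY11] identifies settings in which it gives no advantage. [BCV16] separates it from efficient statistical privacy. [Gha+23] uses a strong form of obfuscation to separate it even from inefficient statistical privacy. Both use tasks built for the purpose. Our separation is of the first kind. We know of no earlier one in which utility is ordinary prediction risk.

Hardness of private learning was proved in [BZ16; BCD24] under assumptions of the strength of obfuscation or multilinear maps. Our lower bounds borrow several ideas:

- tracing arguments, from [Dwo+09; Kow+16; Goy+18];
- proofs that exclude malformed examples, from [BZ16];
- function-hiding encodings, from [BJK15; Lin17];
- the inner product extractor, from [CG88];
- the use of a hidden formula to turn statistical closeness into a proof of unsatisfiability, from [GR07; BBF16].

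## 2 Utility

### 2.1 Basic Assumptions

**Assumption 1 (Loss).** *The function $\ell(t,y)$ is convex and $1$-Lipschitz in $t\in\mathbb R$, with efficiently computable subgradients.*

**Assumption 2 (Privacy Parameters).** *We have $0<\varepsilon\le1$ and $0<\delta\le n^{-2}$.*

We use the following result of [Bas+19]. Under Assumption 2, for convex $\mathcal O(1)$-Lipschitz losses on the unit ball of $\mathbb R^h$, there is an efficient $(\varepsilon,\delta)$-differentially private algorithm with expected excess population loss

$$\mathcal O\Big(\frac1{\sqrt n}+\frac{\sqrt{h\log(1/\delta)}}{n\varepsilon}\Big).\tag{1}$$

### 2.2 Main Result

**Theorem 3 (Utility).** *Suppose Assumptions 1 and 2 hold, and that the obfuscator is efficient and preserves functionality. Then Algorithm 1 is efficient, and for every $k\in\mathcal K(s,h)$ and every $\mathrm P$,*

$$\mathbb E\,\mathcal R(\hat f)-\ell^*\lesssim\frac1{\sqrt n}+\frac{h\log(1/\delta)\log n}{n\varepsilon}.$$

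### 2.3 Error Analysis

We split the excess risk as

$$\mathcal R(\hat f)-\ell^*=\underbrace{\mathcal R(\hat f)-\min_{\|w\|_2\le1}\mathcal R(w^\top F)}_{\mathbf A}+\underbrace{\min_{\|w\|_2\le1}\mathcal R(w^\top F)-\ell^*}_{\mathbf B}.\tag{2}$$

Term **A** is controlled by (1). Term **B** comes from points outside $V$ and from rounding.

**Lemma 4 (Coverage).** *For every $k\in\mathcal K(s,h)$ and every dataset,*

$$\mathbb E\,\#\{i\le n_1:\phi_i\notin V\}\le\frac{h\log(n(T+1))+1}{p}.$$

**Lemma 5 (Finite Precision).** *Let $F^\circ$ be the map in Step 3 computed with exact real numbers. There is an efficient implementation in which $\|F(x)\|_2\le2$ always, and which can be coupled with the exact one so that, with probability at least $1-2^{-s}/n$, we have $F(x)=F^\circ(x)$ for all $x\in\mathcal X$.*

### 2.4 Comments

No eigenvalue of the kernel appears in Theorem 3. Compared with the rate (1) for explicit features, the privacy term has $h\log(1/\delta)$ in place of its square root. Theorem 12 shows that this loss is real.

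Lemma 5 gives exact equality on the whole domain. Utility needs much less, but the privacy proof uses this form.

## 3 Privacy

### 3.1 Main Results

Two datasets are *neighbors* if they differ in one example.

**Definition 6 (Differential Privacy [Dwo+06; Mir+09]).** *A learner $\mathcal A$ is **statistically** $(\varepsilon,\delta)$-private on $\mathcal K(s,h)$ if, for every kernel in this class, all neighbors $\mathcal D,\mathcal D'$ and all events $\mathcal T$,*

$$\mathbb P[\mathcal A(k,\mathcal D)\in\mathcal T]\le e^\varepsilon\,\mathbb P[\mathcal A(k,\mathcal D')\in\mathcal T]+\delta .$$

*It is **computationally** $(\varepsilon,\delta)$-private if this holds, up to a negligible additive term, for events decided by polynomial-size circuits.*

Nothing is required when the input circuit lies outside the class. In that case we stop the learner at its time bound and read a malformed output as the zero predictor.

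**Assumption 7 (Indistinguishability Obfuscation).** *There is an efficient randomized map on circuits that preserves functionality, and under which any two equivalent circuits of the same polynomial size have indistinguishable images.*

Such a map is constructed from subexponential versions of well-studied assumptions in [JLS21].

**Assumption 8 (SXDH).** *On input $1^\kappa$, an efficient algorithm generates groups $G_1,G_2,G_3$ of prime order $q\ge2^\kappa$, with generators and an efficient nondegenerate pairing $G_1\times G_2\to G_3$. The decisional Diffie–Hellman problem is hard for polynomial-size circuits in both $G_1$ and $G_2$.*

**Assumption 9 (No Collapse).** $\mathsf{coNP}\not\subseteq\mathsf{NP}/\mathsf{poly}$.

Assumption 9 holds unless the polynomial hierarchy collapses [Yap83].

**Theorem 10 (Computational Privacy).** *Suppose Assumptions 1 and 2 hold, and let $k\in\mathcal K(s,h)$.*

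*(i) For any obfuscator that preserves functionality, the table of all predictions $(\hat f(x))_{x\in\mathcal X}$ of Algorithm 1 is statistically $(\varepsilon,\delta+2^{1-s})$-private.*

*(ii) Under Assumption 7, the published circuit is indistinguishable, on every dataset, from the output of an inefficient statistically $(\varepsilon,\delta)$-private learner. In particular, Algorithm 1 is computationally $(\varepsilon,\delta)$-private.*

**Theorem 11 (No Statistical Privacy at Rank One).** *Suppose Assumptions 8 and 9 hold, and $\varepsilon=\mathcal O(\log s)$. Let an efficient learner be statistically $(\varepsilon,\delta)$-private on $\mathcal K(s,1)$, and let $c>0$. For infinitely many $s$, there are a kernel $k(x,x')=\phi(x)\phi(x')$ in $\mathcal K(s,1)$ and a distribution with $y=\phi(x)\in\{-1,1\}$ almost surely, such that*

$$\mathbb E\,|y-\hat f(x)|\ge1-n\delta-s^{-c}.$$

On these instances the zero predictor has risk $1$, while the predictor $y_1k(x_1,\cdot)$, built from one example, has risk $0$. The term $n\delta$ is exact. If $n\delta\le1$, publish $y_ik(x_i,\cdot)$ for a random $i$ with probability $n\delta$, and zero otherwise. This is $(0,\delta)$-private and has risk $1-n\delta$.

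For a concrete separation, take $h=1$, $n=s$, $\varepsilon=1$ and $\delta=n^{-2}$. Under Assumptions 7–9, Algorithm 1 is computationally private and has risk $\mathcal O(n^{-1/2})$ on all such instances. Every efficient statistically private learner has worst-case risk at least $1-2/n$ infinitely often.

**Theorem 12 (Optimality in the Rank).** *Under Assumption 8, there is a constant $c_0>0$ with the following property. Suppose Assumption 2 holds, $1/\delta$ is polynomially bounded, and $6\le h\le s^{c_0}$. Let $\ell(t,y)=|t-y|$, and let an efficient learner be computationally $(\varepsilon,\delta)$-private on $\mathcal K(s,h)$. For all large $s$, there are $k\in\mathcal K(s,h)$ and $\mathrm P$ with $\ell^*=0$ and*

$$\mathbb E\,\mathcal R(\hat f)\ge\frac18\min\Big\{1,\frac{(h-5)\log(1/\delta)}{8n\varepsilon}\Big\}.$$

Excess risk of order $n^{-1/2}$ is unavoidable even without privacy, by the usual biased coin example with a constant kernel. Hence, in this range, Theorem 3 is optimal up to the factor $\log n$ whenever its bound is nontrivial.

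### 3.2 Privacy of the Sketched Subspace

Step 1 adds no noise. The subsampling alone hides each example.

**Lemma 13.** *Under Assumption 2, the map from $(\phi_i)_{i\le n_1}$ to the subspace $V$ is statistically $(\varepsilon,\delta)$-private.*

Step 2 chooses a uniformly random orthonormal basis of $V$. The law of the function $F^\circ$ therefore depends on the data only through $V$. The circuit for $F$ still contains training points, and Step 4 hides them.

### 3.3 Encrypted Kernels

Both lower bounds use the following construction, with security parameter $\kappa=\lfloor s^{c_0}\rfloor$. We write $[v]_j$ for the vector of elements of $G_j$ with exponents $v$.

**Encodings.** A *message* is a pair $z=(a,b)\in\mathbb F_q^m\times\mathbb F_q^m$. Put $z\circ z'=a^\top b'$. The *table* of a list of messages is the matrix $(z_i\circ z_j)_{i,j}$, including its diagonal. For a uniformly random key $B\in GL_{2m+2}(\mathbb F_q)$, let

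$$\mathrm{Enc}_B(z)=\big([B(a,0_m,\omega,0)]_1,\ [B^{-\top}(b,0_m,0,\omega')]_2\big),$$

where $\omega,\omega'$ are fresh uniform field elements. Pairing the first half of an encoding of $z$ with the second half of an encoding of $z'$ gives $[z\circ z']_3$. We append twelve zero coordinates to both halves of every message. They are used only in the proof of Lemma 15.

**Tools.** Assumption 8 provides two further tools.

- Bitwise ElGamal encryption is a perfectly binding and computationally hiding commitment.
- By [GS12], every NP relation has an efficient non-interactive proof system with perfect completeness, and with perfect soundness under every honestly generated reference string. A simulator generates a string with a trapdoor, from which it produces proofs independently and without witnesses. The real string together with polynomially many proofs of true statements is indistinguishable from the simulated version.

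**The kernel.** Let $\mathcal Z$ be a set of integer messages and $\Gamma$ a positive integer such that

$$z\circ z'=\Gamma\,\varphi(z)^\top\varphi(z')\qquad(z,z'\in\mathcal Z)$$

for some map $\varphi$ into the unit ball of $\mathbb R^h$. Let $\psi$ be a Boolean formula of length $\kappa$.

The *setup* samples the groups, a key $B$, a reference string, and a commitment to $(B,\psi)$. A point is *valid* if it consists of a leading bit $1$, a candidate encoding, and an accepted proof of this statement:

> The commitment opens to some $(B,\psi)$ such that either the candidate is an encoding under $B$ of a member of $\mathcal Z$, or $\psi$ is satisfiable.

The circuit $k$ returns $v/\Gamma$ if both inputs are valid and their pairing is $[v]_3$ for an integer $|v|\le\Gamma$. Otherwise it returns $0$. The point $0^d$ is invalid, and we call $(0^d,0)$ the *dummy example*.

In our applications, $m$, $\Gamma$ and the cost of testing membership in $\mathcal Z$ are bounded by fixed polynomials in $\kappa$. We choose $c_0$ so that $k$ has size at most $s$ for all large $s$. This choice does not depend on $n$ or on the learner.

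A message $z$ is *admissible* if $z\in\mathcal Z$ or $\psi$ is satisfiable. For such $z$, let $X(z)$ be a fresh valid point encoding $z$. When $z\in\mathcal Z$, its proof uses the encoding randomness as witness. Otherwise it uses a fixed satisfying assignment.

**Lemma 14.** *Suppose Assumption 8 holds and $s$ is large.*

*(i) If $\psi$ is unsatisfiable, then $k\in\mathcal K(s,h)$. Its feature map is $\varphi(z)$ at a valid point encoding $z$, and $0$ at invalid points.*

*(ii) Fix $\mathcal Z$ and $\Gamma$. Consider two formulas, each with a polynomially long list of admissible messages. If the lists have the same table, the two resulting tuples $(k,X(z_1),\dots,X(z_l))$ are indistinguishable.*

**Lemma 15 (Predictors See Only Kernel Values).** *Suppose Assumption 8 holds. Let a polynomial-size algorithm receive $(k,X(z_1),\dots,X(z_l))$ for an admissible list, and output a circuit $g$ with values in $[-1,1]$. Put*

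$$\bar g(z)=\mathbb E\big[g(X(z))\mid\text{setup},g\big].$$

*Let $z,z'$ be admissible messages with $z\circ z=z'\circ z'$, and with $z\circ z_i=z'\circ z_i$ and $z_i\circ z=z_i\circ z'$ for all $i$. Then $\mathbb E\,|\bar g(z)-\bar g(z')|$ is negligible.*

The absolute value matters. A random feature would separate $z$ from $z'$ with a random sign, and the lemma excludes this too.

## 4 Discussion

The results concern kernels that are evaluated exactly and have exactly low rank. They do not cover kernels that are only numerically of low rank. The hard kernels are cryptographic, so the lower bounds rule out general-purpose learners and say nothing against methods for a particular familiar kernel.

Obfuscation is far from practical. If the predictor stays on a server, it can be omitted: Theorem 10(i) then protects any number of queries without a hardness assumption. We do not know whether publication is possible under a weaker assumption, or whether the factor $\log n$ in Theorem 3 can be removed.

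## 5 Proofs

### 5.1 Utility Proofs Related to Section 2

#### 5.1.1 Proofs Related to Section 2.3

*Proof of Lemma 4.* The iteration produces a chain $W_0\supsetneq\dots\supsetneq W_J=V$ with labels $t_j$ such that $W_j=N_{t_j}(W_{j-1})$. Let $r=\dim W_0\le h$.

Every $W_j$ is spanned by data vectors. Hence $W_0$ has an ordered basis of data vectors in which each $W_j$ is spanned by a prefix. The labeled chain is determined by this basis together with a label, or no label, for each prefix length $0,\dots,r-1$. So there are at most $(n(T+1))^h$ possible labeled chains.

If $\phi_i\in W_{j-1}\setminus W_j$, then $i\notin A_{t_j}$. A fixed labeled chain that leaves out $b$ indices therefore occurs with probability at most $(1-p)^b$. By a union bound,

$$\mathbb P\big[\#\{i:\phi_i\notin V\}\ge b\big]\le\min\{1,(n(T+1))^he^{-pb}\}.$$

Integrating over $b\ge0$ gives the claim. □

*Proof of Lemma 5.* The matrices $L$ and $\Lambda$ are rational and can be computed exactly. The entries of $L^{-\top}\Lambda^{-1/2}$ are thus at most exponential in a polynomial, and can be approximated to any polynomial number of bits. The same precision is available for $O$, except with exponentially small probability, because the condition number of a Gaussian matrix exceeds $2^b$ with probability at most $\mathrm{poly}(h)2^{-b}$.

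All entries of $k_I(x)$ lie in $[-1,1]$. We can therefore compute rational approximations of $S$ and $u$ such that, except with probability $2^{-s}/(2n)$, every argument of the floor function is within $2^{-2s}/(4nh)$ of its exact value.

Each exact argument has a uniform fractional part, and there are at most $h2^s$ arguments. The probability that any of them is this close to an integer is at most $2^{-s}/(2n)$. Outside these two events, $F=F^\circ$ everywhere.

Let $\Phi_I$ have columns $(\phi_i)_{i\in I}$. Since $S^\top K_{II}S$ is the identity, $U=\Phi_IS$ is an orthonormal basis of $V$. Ignoring the zero padding,

$$\|F^\circ(x)-U^\top\phi(x)\|_2\le\eta\sqrt h\le1/n.\tag{3}$$

In particular $\|F^\circ(x)\|_2\le2$. We let the circuit return $0$ whenever its computed vector has norm above $2$, which does not affect the coupling. □

#### 5.1.2 Proof of the Main Result

*Proof of Theorem 3.* Efficiency follows from Section 1.3 and Lemma 5. We use Lemma 13, which is proved independently below.

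Let $V^{(i)}$ be the subspace obtained after replacing $x_i$ by a fresh draw. It is independent of $x_i$. For an independent test point $x$, Lemma 13 gives

$$\mathbb P[\phi(x)\notin V]=\mathbb P[\phi_i\notin V^{(i)}]\le e^\varepsilon\,\mathbb P[\phi_i\notin V]+\delta .$$

The excess risk never exceeds $3$, so we may assume $T\le n$. Averaging over $i$, and using Lemma 4 with $p\ge\varepsilon/(8T)$, we obtain

$$\mathbb P[\phi(x)\notin V]\lesssim\frac{h\log(1/\delta)\log n}{n\varepsilon}.$$

Let $w^*$ attain $\ell^*$, and put $w=U^\top w^*$. Then $\|w\|_2\le1$, and (3) gives

$$|w^\top F^\circ(x)-w^{*\top}\phi(x)|\le\mathbf 1\{\phi(x)\notin V\}+1/n .$$

By Assumption 1 and Lemma 5, $\mathbb E\,\mathbf B\le\mathbb P[\phi(x)\notin V]+4/n$. The examples in Step 5 are independent of $F$, and their losses are $2$-Lipschitz in $w$. So $\mathbb E\,\mathbf A$ is bounded by (1). Adding the two bounds in (2) completes the proof. □

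### 5.2 Privacy Proofs Related to Section 3

#### 5.2.1 Technical Lemmas

The first lemma is a form of function hiding [BJK15; Lin17]. It is proved in Appendix A for completeness.

**Lemma 16.** *Suppose Assumption 8 holds. Let two polynomially long lists of messages with the same table be sampled efficiently from the group description, independently of $B$. Their encodings under $B$ are indistinguishable.*

The second follows from the constant-round protocol for estimating statistical distance in [Ber+19].

**Lemma 17 ([Ber+19]).** *Fix a polynomial $Q$. Given $1^s$, two sampling circuits and a threshold $\theta$, consider the promise problem of accepting when their total variation distance is at most $\theta$, and rejecting when it is at least $\theta+1/Q(s)$. This problem is in $\mathsf{AM}$, and hence in $\mathsf{NP}/\mathsf{poly}$.*

#### 5.2.2 Proofs Related to Section 3.2

*Proof of Lemma 13.* For a subspace $W$, let $\pi(W)=\mathbb P[N_1(W)=W]$. Let $E_W$ be the event that no subspace $W'\supsetneq W$ satisfies

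$$W'=W+\mathrm{span}\{\phi_j:j\in A_t,\ \phi_j\in W'\setminus W\}\quad\text{for all }t.\tag{4}$$

If $W$ is supported, then (4) says exactly that $W'$ is supported. Hence $V=W$ if and only if $W$ is supported and $E_W$ holds. The first event depends only on the sampling of points in $W$, and the second only on the sampling of points outside $W$. The law $\mu$ of $V$ is therefore

$$\mu(W)=\pi(W)^T\,\mathbb P[E_W].$$

Fix an index $i$. Define $\mu_0,\pi_0,E^0_W$ in the same way after replacing $\phi_i$ by $0$. When $i$ lies in no subsample, the two outputs agree. Thus

$$\mu\ge(1-p)^T\mu_0.\tag{5}$$

For the other direction, take $W$ with $\mu(W)>0$.

- If $\phi_i\notin W$, then $\pi_0(W)=\pi(W)$. Also $E_W\subseteq E_W^0$, since a subspace satisfying (4) without $\phi_i$ satisfies it with $\phi_i$. Put $\rho(W)=0$.
- If $\phi_i\in W$, then $E_W=E_W^0$. Put $\rho(W)=1-\pi_0(W)/\pi(W)\in[0,1]$.

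In both cases, $\mu_0(W)\ge(1-\rho(W))^T\mu(W)$.

In the second case,

$$\rho(W)^T\mu(W)=(\pi(W)-\pi_0(W))^T\,\mathbb P[E_W].$$

This is the probability that $V=W$ and that every subsample needs index $i$ in order to span $W$. These events are disjoint for different $W$, and each implies $i\in A_1\cap\dots\cap A_T$. Hence

$$\sum_W\rho(W)^T\mu(W)\le p^T .$$

By Markov's inequality, $\mu\{\rho>2p\}\le2^{-T}\le\delta$. So every event $\mathcal T$ satisfies

$$\mu(\mathcal T)\le(1-2p)^{-T}\mu_0(\mathcal T)+\delta .$$

A neighbor that differs at index $i$ has the same $\mu_0$. Applying (5) to its law $\mu'$ gives $\mu(\mathcal T)\le(1-3p)^{-T}\mu'(\mathcal T)+\delta$. Since $T\ge2$, we have $p\le1/8$, and so $(1-3p)^{-T}\le e^{4pT}\le e^\varepsilon$. □

#### 5.2.3 Proofs Related to Section 3.3

*Proof of Lemma 14.* (i) By perfect binding and perfect soundness, every valid point encodes a member of $\mathcal Z$ under the committed key. The pairing of two such points is $[z\circ z']_3$, where $|z\circ z'|\le\Gamma<q/2$. The circuit therefore returns $\varphi(z)^\top\varphi(z')$.

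(ii) First replace the reference string and the proofs by simulated ones. The opening of the commitment is then unused, so we may replace the commitment by one to zeros. Both changes are indistinguishable.

Call the result the *simulated experiment*. It does not depend on $\psi$, and it defines $X(z)$ for every message $z$. Its output can be computed efficiently from the groups and the encodings alone. Lemma 16 now gives the claim. □

*Proof of Lemma 15.* Fix $w,w'\in\{z,z'\}$. With two independently generated points,

$$\mathbb E[\bar g(w)\bar g(w')]=\mathbb E[g(X(w))\,g(X(w'))].\tag{6}$$

We show that (6) is the same for all four choices of $(w,w')$, up to a negligible error. Expanding the square then shows that $\mathbb E(\bar g(z)-\bar g(z'))^2$ is negligible, which suffices.

The right side of (6) is the mean of a bounded, efficiently computable function of the tuple for the list $(z_1,\dots,z_l,w,w')$. At negligible cost, we may pass to the simulated experiment, and then to any list with the same table.

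Put $\sigma=w\circ w'-z\circ z$ and $\sigma'=w'\circ w-z\circ z$. Draw $\zeta,\zeta'$ uniformly from $\mathbb F_q^6\setminus\{0\}$. Draw $\xi,\xi'\in\mathbb F_q^6$ uniformly subject to

$$\xi^\top\zeta'=\sigma,\qquad\xi'^\top\zeta=\sigma'.$$

Write $z=(a,b)$ without its twelve spare coordinates, and fill those coordinates as follows:

$$z^{(1)}=\big((a,\xi,0),(b,0,\zeta)\big),\qquad z^{(2)}=\big((a,0,\xi'),(b,\zeta',0)\big).$$

Replacing $(w,w')$ by $(z^{(1)},z^{(2)})$ leaves the table unchanged.

Now condition on the simulated setup and on $g$, which are independent of the four new vectors. The mean of $g$ at $X(z^{(1)})$ is a function $g_1(\xi,\zeta)$, and its mean at $X(z^{(2)})$ is a function $g_2(\xi',\zeta')$. Both are bounded by $1$, and neither function depends on $(w,w')$.

Let $\mathbb E_0$ denote expectation with $\xi,\xi'$ unconstrained, and let $\chi$ be a nontrivial additive character of $\mathbb F_q$. Expanding the two constraints in characters gives

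$$\mathbb E[g_1g_2]=\sum_{t,t'\in\mathbb F_q}\mathbb E_0\Big[g_1g_2\,\chi\big(t(\xi^\top\zeta'-\sigma)+t'(\xi'^\top\zeta-\sigma')\big)\Big].$$

The term $t=t'=0$ does not depend on $(w,w')$. If $t\ne0$, fix $\zeta$ and $\xi'$. The Cauchy–Schwarz inequality and orthogonality of characters give

$$\big|\mathbb E_{\xi,\zeta'}[g_1g_2\,\chi(t\xi^\top\zeta')]\big|^2\le\mathbb E_\xi\big|\mathbb E_{\zeta'}[g_2\,\chi(t\xi^\top\zeta')]\big|^2\le\frac1{q^6-1}.$$

The case $t'\neq0$ is symmetric. The terms with $(t,t')\ne(0,0)$ thus contribute at most $q^2(q^6-1)^{-1/2}\le2/q$ in total, which is negligible. □

#### 5.2.4 Proofs of the Main Results

*Proof of Theorem 10.* Given $V$ and $I$, the matrix $U=\Phi_IS$ is a uniformly random orthonormal basis of $V$. The function $F^\circ$ is determined by $U$ and $u$. Its table of values is therefore a randomized function of $V$ alone, and is $(\varepsilon,\delta)$-private by Lemma 13.

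(i) Run the algorithm with $F^\circ$ in place of $F$. If two neighbors differ in the first half of the data, the prediction table is a post-processing of $V$. If they differ in the second half, condition on $F^\circ$ and use the privacy of Step 5. This ideal table is thus $(\varepsilon,\delta)$-private. By Lemma 5, passing to the real table increases $\delta$ by at most $(1+e^\varepsilon)2^{-s}/n\le2^{1-s}$.

(ii) Define an inefficient learner as follows. It computes the table of $F^\circ$ and finds the lexicographically first circuit of the padded size with that table, using the zero function if there is none. It obfuscates this circuit and runs Step 5. The argument in (i) shows that this learner is statistically $(\varepsilon,\delta)$-private.

Couple it with Algorithm 1 by Lemma 5. Except with negligible probability, the two learners obfuscate equivalent circuits of the same size. Conditionally on these circuits, their obfuscations are indistinguishable by Assumption 7. The remaining computation is efficient and is the same in both learners, so the final outputs are indistinguishable. □

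*Proof of Theorem 11.* Suppose the conclusion fails for some learner and some $c$. Let $g$ be $\hat f$ clipped to $[-1,1]$. Since $|y-\hat f(x)|\ge1-yg(x)$, for all large $s$ and all instances in the theorem,

$$\mathbb E[yg(x)]\ge\gamma:=n\delta+s^{-c}.\tag{7}$$

We use the learner to certify unsatisfiability.

*(i) Messages.* For $\tau\in[3]$ and $v\in\{-1,1\}^3$, define

$$z_\tau=\big((1,e_\tau,0_3),(1,0_3,e_\tau)\big),\qquad z^v=\big((1,0_3,v-\mathbf 1),(1,v-\mathbf 1,0_3)\big).$$

Direct computation gives

$$z_\tau\circ z_{\tau'}=1,\qquad z^v\circ z^v=1,\qquad z^v\circ z_\tau=z_\tau\circ z^v=v_\tau .$$

Take $\mathcal Z=\{\pm z_1,\pm z_2,\pm z_3\}$, $\Gamma=1$ and $\varphi(\pm z_\tau)=\pm1$. Put $z^+=z^{(1,1,-1)}$ and $z^-=z^{(1,-1,-1)}$.

*(ii) Experiments.* In the *base experiment*, the formula is a fixed unsatisfiable one, and the examples are $(X(y_jz_1),y_j)$ with independent uniform signs $y_j$. By Lemma 14(i) and (7),

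$$\mathbb E[\bar g(z_1)-\bar g(-z_1)]\ge2\gamma .\tag{8}$$

For an arbitrary formula $\psi$ and $i\in[n]$, *experiment $i$* uses the examples $(X(y_jz_\tau),y_j)$, where $\tau=1,2,3$ according as $j<i$, $j=i$ or $j>i$.

Let $P_\psi$ be the joint law of a uniform index $i$, the coins of the setup, and the output $\hat f$ in experiment $i$. Let $Q_\psi$ be the same law when example $i$ is replaced by the dummy. All training messages lie in $\mathcal Z$. Both laws can therefore be sampled efficiently from $\psi$, up to exponentially small error, without a satisfying assignment.

Let $\lambda$ be the least power of two with $\lambda\ge e^\varepsilon$. It is polynomially bounded. Define

$$H(\psi)=\sum_o\big(P_\psi(o)-\lambda Q_\psi(o)\big)_+ .$$

*(iii) Unsatisfiable formulas.* Here $k\in\mathcal K(s,1)$ for every setup. Statistical privacy applies conditionally on the index, the setup and the examples. Averaging gives $H(\psi)\le\delta$.

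*(iv) Satisfiable formulas.* Now $z^\pm$ are admissible. Let $\beta_i^\pm=\mathbb E\,\bar g(z^\pm)$ in experiment $i$. Fix the labels, and compare the tables formed by the training messages and one test message.

- The table for $z^+$ in experiment $i$ equals the table for $z^-$ in experiment $i+1$. In both, the test message pairs with example $j$ to give $y_j$ if $j\le i$, and $-y_j$ otherwise.
- The table for $z^+$ in experiment $n$ equals the table for $z_1$ in the base experiment.
- The table for $z^-$ in experiment $1$ equals the table for $-z_1$ in the base experiment.

By Lemma 14(ii), the corresponding means differ negligibly. Telescoping and using (8),

$$\sum_{i=1}^n(\beta_i^+-\beta_i^-)\ge2\gamma-\mathrm{negl}.$$

The statistic $\Theta=|\bar g(z^+)-\bar g(z^-)|/2$ lies in $[0,1]$ and is a function of the setup and $\hat f$. We have shown that $\mathbb E_{P_\psi}\Theta\ge\gamma/n-\mathrm{negl}$.

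Under $Q_\psi$, no training message has type $2$. Then $z^+$ and $z^-$ satisfy the hypotheses of Lemma 15, so $\mathbb E_{Q_\psi}\Theta$ is negligible. For all large $s$,

$$H(\psi)\ge\mathbb E_{P_\psi}\Theta-\lambda\,\mathbb E_{Q_\psi}\Theta\ge\delta+\frac{s^{-c}}{2n}.$$

*(v) The collapse.* Let $P'_\psi$ sample from $P_\psi$ with probability $1/\lambda$, and otherwise output a new symbol. Its total variation distance from $Q_\psi$ is exactly

$$1-\frac1\lambda+\frac{H(\psi)}\lambda .$$

By (iii) and (iv), this distance is at most $1-(1-\delta)/\lambda$ for unsatisfiable formulas. For satisfiable formulas it is larger by an inverse polynomial.

For each large formula length $\kappa$, choose $s$ with $\lfloor s^{c_0}\rfloor=\kappa$ and supply the parameters as advice. Lemma 17 then places unsatisfiability in $\mathsf{NP}/\mathsf{poly}$, contradicting Assumption 9. □

*Proof of Theorem 12.* *(i) The instance.* Put

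$$N=h-5,\qquad M=\lceil\sqrt N\rceil,\qquad\alpha=\min\Big\{1,\frac{N\log(1/\delta)}{8n\varepsilon}\Big\}.$$

Identify a vector $v\in\mathbb Z^h$ with the message $(v,v)$. Use a fixed unsatisfiable formula, and take

$$\mathcal Z=\{v:\|v\|_2^2=2M^2\},\qquad\Gamma=4M^2,\qquad\varphi(v)=v/(2M).$$

Denote the first $N+1$ coordinate vectors by $e_0,\dots,e_N$, and put $v_j=M(e_0+e_j)$.

With probability $1-\alpha$, an example is the dummy. Otherwise it is $(X(\sigma v_j),\sigma/2)$ for uniform $j\in[N]$ and a uniform sign $\sigma$. By Lemma 14(i), $k\in\mathcal K(s,h)$, and the weight vector $e_0$ has zero risk.

Let $g$ be $2\hat f$ clipped to $[-1,1]$. Since $|\sigma/2-\hat f|\ge(1-\sigma g)/2$,

$$\mathcal R(\hat f)\ge\frac\alpha2\Big(1-\frac1N\sum_{j=1}^N\frac{\bar g(v_j)-\bar g(-v_j)}2\Big).\tag{9}$$

*(ii) A path between the labels.* For integers $|a|\le M$ and $0\le t\le N$, the vector $ae_0+e_1+\dots+e_t$ has squared norm at most $2M^2$. By the four-square theorem, we can fill its last four coordinates to obtain $w_{a,t}\in\mathcal Z$. Then

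$$w_{a,t}^\top v_l=M\big(a+\mathbf 1\{l\le t\}\big).$$

For $j\in[N]$, call the following pairs *$j$-steps*:

- $(w_{a,j-1},w_{a,j})$ for $-M\le a<M$;
- $(-v_j,w_{-M,0})$ and $(w_{M,0},v_j)$;
- if $j=N$, also $(w_{a,N},w_{a+1,0})$ for $-M\le a<M$.

The two vectors in a $j$-step have the same norm, and the same inner product with each $v_l$ for $l\ne j$. Define

$$\Theta_j=\min\Big\{1,\sum_{j\text{-steps }(v,v')}|\bar g(v)-\bar g(v')|\Big\}.$$

For each $l$, a path that uses each step at most once joins $-v_l$ to $v_l$. Since $|\bar g|\le1$, it follows that

$$\frac{\bar g(v_l)-\bar g(-v_l)}2\le\sum_{j=1}^N\Theta_j.\tag{10}$$

*(iii) Privacy.* Fix the setup. A polynomial-size circuit holding its secrets can estimate $\Theta_j$ from $\hat f$ to any inverse-polynomial accuracy, by sampling points. Computational privacy therefore gives, for neighbors,

$$\mathbb E\,\Theta_j(\mathcal D)\le e^\varepsilon\,\mathbb E\,\Theta_j(\mathcal D')+\delta+\nu,$$

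where $\nu$ is negligible.

Let $n_j$ be the number of examples with index $j$, and let $\mathcal D^{-j}$ replace them by dummies. Applying the inequality $n_j$ times gives

$$\mathbb E\,\Theta_j(\mathcal D)\le e^{\varepsilon n_j}\,\mathbb E\,\Theta_j(\mathcal D^{-j})+n_je^{\varepsilon(n_j-1)}(\delta+\nu).$$

Now fix the indices and signs of the examples, and average over the setup and the encodings. By Lemma 15, applied to each $j$-step, the mean of $\Theta_j(\mathcal D^{-j})$ is negligible, uniformly in the indices and signs.

Finally, $n_j$ is binomial with mean $\bar n=n\alpha/N\le\log(1/\delta)/(8\varepsilon)$. Using $e^\varepsilon-1\le2\varepsilon$,

$$\mathbb E\,e^{\varepsilon n_j}\le e^{2\varepsilon\bar n}\le\delta^{-1/4},\qquad\mathbb E\,n_je^{\varepsilon(n_j-1)}\le\bar n\,\delta^{-1/4}.$$

Since $1/\delta$ is polynomially bounded, for all large $s$,

$$\sum_j\mathbb E\,\Theta_j\le n\delta^{3/4}+\mathrm{negl}\le n^{-1/2}+\mathrm{negl}\le\frac34 .$$

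By (9) and (10), the risk averaged over setups is at least $\alpha/8$. Some setup attains this bound. □

## A Technical Proofs

*Proof of Lemma 16.* Consider general left halves $[B(\bar a,\omega,0)]_1$ and right halves $[B^{-\top}(\bar b,0,\omega')]_2$, with $\bar a,\bar b\in\mathbb F_q^{2m}$.

We first show that one vector $\bar a$ can be changed to $\bar a+\Delta$ indistinguishably, provided $\Delta$ is orthogonal to every $\bar b$ in the list. Take a Diffie–Hellman triple $([\theta]_1,[\omega]_1,[\theta\omega]_1)$ and a uniform invertible matrix $\tilde B$. Implicitly set $B=\tilde BE$, where

$$E(v,t,t')=(v+t\theta\Delta,\ t,\ t').$$

Then $B$ is uniform, and $E^{-\top}$ fixes every $(\bar b,0,\omega')$. So the right halves can be computed from $\tilde B$. The other left halves can be computed from $\tilde B$ and $[\theta]_1$, using their own randomness.

The chosen left half is $[\tilde B(\bar a+\theta\omega\Delta,\omega,0)]_1$, which can be computed from the triple. By Assumption 8, we may replace $\theta\omega$ by an independent uniform element. After this replacement, $\bar a$ and $\bar a+\Delta$ give the same distribution.

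By a hybrid argument, all left vectors can be changed at once if all inner products with right vectors are preserved. The same argument in $G_2$ applies to right vectors.

Let the two lists be $(a_i,b_i)$ and $(a'_i,b'_i)$, so that $a_i^\top b_j=a_i'^\top b'_j$ for all $i,j$. Pass through the following stages.

| Stage | Left vectors | Right vectors |
|---|---|---|
| 0 | $(a_i,0)$ | $(b_j,0)$ |
| 1 | $(a_i,a_i')$ | $(b_j,0)$ |
| 2 | $(a_i,a_i')$ | $(0,b_j')$ |
| 3 | $(a_i',a_i')$ | $(0,b_j')$ |
| 4 | $(a_i',a_i')$ | $(b_j',0)$ |
| 5 | $(a_i',0)$ | $(b_j',0)$ |

Each transition changes only one side and preserves every inner product. Hence stages 0 and 5 are indistinguishable. □
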